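# Nonlinear Panel Models with Two-Way Effects and Cross-Sectional Dependence of Unknown Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard bias corrections for nonlinear panels with individual and time effects assume that individuals are independent given the effects. We study what can be estimated when they are dependent in an unknown way. We consider possibly dynamic index models with bounded outcomes and effects, smooth increasing links, geometric mixing over time, and $N^{1/2+\nu}\le T\le N^{1/\nu}$ for some $\nu>0$. One continuous regressor must have enough idiosyncratic variation for the indices of all individuals to overlap. Ratios of coefficients can then be estimated at the minimax rate $\sqrt{\lambda/(NT)}$, where $\lambda\in[1,N]$ bounds the largest eigenvalue of the cross-sectional error covariance. The estimator uses neither the link nor the dependence structure. If $\lambda\le T^{1-\nu}$, and under moment and nondegeneracy conditions, its $t$-statistic is asymptotically standard normal. The levels of the coefficients behave differently. In binary response models with a known analytic link, bounded regressors and $T/N$ bounded away from zero, no estimator of a nonzero coefficient is uniformly unbiased at the $\sqrt{NT}$ scale, even if all pairwise covariances are $O(1/N)$. We also derive a variance bound for the ratios. In the logit model with a regular design, the estimator attains it at independence.

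## 1 Introduction

Fernández-Val and Weidner (2016), hereafter FW, showed that estimating time effects in a nonlinear panel model produces a bias of order $1/N$, in addition to the bias of order $1/T$ from the individual effects. They gave analytical and jackknife corrections for both. Their theory assumes that individuals are independent given the effects. Countries, industries and regions rarely satisfy this assumption, and the researcher seldom knows which of them are related. In linear models this mainly complicates the standard errors. In nonlinear models the $1/N$ bias itself depends on the whole cross-sectional covariance matrix.

This paper asks whether the incidental parameter problem can be solved without knowing that matrix. It can be solved for ratios of coefficients, but not for their common scale.

For the ratios we construct an estimator in which the time effects cause no asymptotic bias. Its error is of order $\sqrt{\lambda/(NT)}$, where $\lambda$ measures the strength of the dependence. This covers the full range from independence to pervasive common factors, and the rate cannot be improved. When $\lambda\le T^{1-\nu}$, standard errors clustered by period give valid inference under moment and nondegeneracy conditions. Lagged outcomes are allowed, $T$ can be any large power of $N$, and the link can be unknown and different in every period. The main cost is an overlap condition on one continuous regressor. Outcomes, effects and the other regressors are bounded, and the data mix geometrically over time.

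For the scale we prove an impossibility theorem. Take a binary response model with a known analytic link and bounded regressors. Let $N$ and $T$ be proportional, and allow pairwise covariances of size $\rho/N$, with $\rho>0$ arbitrarily small. Then no estimator of a nonzero coefficient has a centered limit uniformly over this class.

The same argument bounds the information about the ratios by that of a model with an unknown link in each period. For the logit model with a regular design, our estimator attains this bound at independence. In that setting, knowing the link is of no help to a researcher who wants robustness to dependence.

**Literature review.** FW extend the corrections of Hahn and Newey (2004) and Dhaene and Jochmans (2015) to two-way effects. Recent developments include higher-order orthogonal scores (Bonhomme, Jochmans and Weidner, 2026), bias-reducing priors (Yan et al., 2026) and general jackknife schemes (Higgins, 2026). These methods use a specified likelihood, or knowledge of how the bias changes across subsamples. Unknown dependence removes both.

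Robustness to dependence within clusters is classical in linear models (Arellano, 1987; Driscoll and Kraay, 1998) and exponential mean models (Wooldridge, 1999). Bai (2009) obtains a bias due to cross-sectional correlation in linear factor models. The eigenvalue measure of dependence follows Chudik, Pesaran and Tosetti (2011).

Several ingredients come from earlier work.

- Manski (1987) identifies coefficients up to scale with one set of effects and unrestricted dependence within individuals. Our starting value is his estimator with individuals and periods interchanged.
- Comparing observations with the same index is standard in single-index models (Ichimura, 1993; Klein and Spady, 1993; Ahn et al., 2018). Our moment is closest to the simple score of Balabdaoui, Groeneboom and Hendrickx (2019).
- The use of separate subsamples for the factors of a product follows Newey and Robins (2018).
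- It is known that a shared random effect rescales binary response coefficients (Zeger, Liang and Albert, 1988; Wang and Louis, 2003). Proposition 3.1 is a direct application.

Unlike special regressor methods (Honoré and Lewbel, 2002), we estimate no regressor density, and the regressor need not cover the support of the latent error. The new results are Theorems 4.1–4.3, which treat two growing sets of effects together with unknown dependence.

**Outline of the paper.** Section 2 defines the model and the estimator. Section 3 explains the problem informally. Section 4 states the theorems and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Estimators

### 2.1 Model

We observe outcomes $Y_{it}\in[0,1]$ and regressors $X_{it}=(X_{1,it},X_{2,it}')'$ for $i\le N$ and $t\le T$, with $X_{1,it}$ scalar and $X_{2,it}\in\mathbb R^k$. Dropping the subscript $i$ means stacking over individuals. All probability statements are conditional on the unobserved effects. Let $\mathcal F_t$ be generated by the regressors up to period $t$ and the outcomes up to period $t-1$.

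The usual two-way specification is
$$E[Y_{it}\mid\mathcal F_t]=F(\pi_{it}),\qquad \pi_{it}=X_{it}'\beta+\alpha_i+\gamma_t.\tag{2.1}$$
We take $\beta_1>0$ and write $\vartheta=\beta_2/\beta_1$ for the ratios. They determine signs, exclusion restrictions, and ratios of average partial effects of continuous regressors. We estimate them in the larger model
$$E[Y_{it}\mid\mathcal F_t]=G_t(v^0_{it}),\qquad v^0_{it}=X_{1,it}+X_{2,it}'\vartheta^0+a^0_i,\qquad \sum_i a_i^0=0,\tag{2.2}$$
where each $G_t$ is an unknown nondecreasing function.

**Example 1** (Binary response). Let $Y_{it}=1\{\pi_{it}\ge U_{it}\}$, where each $U_{it}$ has distribution function $F$ given $\mathcal F_t$. Then (2.1) holds for every copula of $(U_{1t},\dots,U_{Nt})$.

**Example 2** (Ordered, censored and count outcomes). Suppose that the conditional distribution of the outcome depends only on $\pi_{it}$ and is stochastically increasing in it. Then (2.2) holds for any nondecreasing transformation of the outcome into $[0,1]$.

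Let $\varepsilon_t=Y_t-G_t(v_t^0)$. The *strength of dependence* is a number $\lambda=\lambda_{NT}\in[1,N]$ such that
$$\operatorname{Var}(\varepsilon_t\mid\mathcal F_t)\le\lambda I_N\quad\text{for all }t.\tag{2.3}$$
The value $\lambda=N$ is always admissible. The estimator does not use $\lambda$.

### 2.2 Estimator

Let $\Theta$ be the space of vectors $\theta=(\vartheta,a)\in\mathbb R^{k+N}$ with $\sum_ia_i=0$. We use the inner products $\langle y,z\rangle=y'z/N$ on $\mathbb R^N$ and $\langle\theta,\tilde\theta\rangle=\vartheta'\tilde\vartheta+a'\tilde a/N$ on $\mathbb R^{k+N}$. A star denotes the adjoint. Put $Z_t=[X_{2,t},I_N]$, so that $Z_t^*y=(X_{2,t}'y/N,\,y)$.

**Local regressions.** A trial value $\theta$ gives indices $v_t=X_{1,t}+Z_t\theta$. Divide a fixed window $[-R,R]$ into $K$ equal bins. Rescale each bin to $[-1,1]$, and let $\psi_{it}$ contain the powers $0,\dots,q$ of the rescaled index. A bin is *active* in period $t$ if the sum of $\psi_{it}\psi_{it}'$ over its members has smallest eigenvalue at least $N/(K\log T)$.

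Given $y\in\mathbb R^N$, regress $y_i$ on $\psi_{it}$ within each active bin. Let $Q_ty$ be the residuals. For $j=1,2$, let $D_{jt}y$ contain the $j$th derivatives of the fitted polynomials with respect to the index, evaluated at the $v_{it}$. Entries for individuals outside the active bins are zero. With $\operatorname{av}_{\mathcal I}$ denoting the average over a set of periods $\mathcal I$, define
$$\widehat J_{\mathcal I}=\operatorname{av}_{\mathcal I}Z_t^*Q_t\operatorname{diag}(D_{1t}Y_t)Z_t,\qquad \widehat\delta_{\mathcal I}=\widehat J_{\mathcal I}^{-1}\operatorname{av}_{\mathcal I}Z_t^*Q_tY_t.\tag{2.4}$$
Here $\widehat J_{\mathcal I}$ is regarded as a map from $\Theta$ to itself. If an inverse fails to exist, the estimator is set to zero.

**Subsamples.** Arrange the periods in blocks of length $L=\lceil\log^3T\rceil$, separated by discarded gaps of length $\lceil\log^2T\rceil$. A *new subsample* includes each unused block independently with probability $1/\log T$.

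*Step 1.* On a new subsample $\mathcal I$, maximize $\sum_{i\ge2}M_i(\vartheta,d_i)$ over a fixed box containing the true values, where
$$M_i(\vartheta,d)=\operatorname{av}_{\mathcal I}(Y_{it}-Y_{1t})\,1\{X_{1,it}-X_{1,1t}+(X_{2,it}-X_{2,1t})'\vartheta+d>0\}.$$
Set $d_1=0$ and $a_i=d_i-N^{-1}\sum_jd_j$. For given $\vartheta$, this step consists of $N-1$ scalar searches.

*Step 2.* Replace $\theta$ by $\theta+\widehat\delta_{\mathcal I}$ twice, each time with a new subsample. Call the result $\theta^\dagger$. All remaining local regressions use $\theta^\dagger$.

*Step 3.* Assign each unused block independently to $\mathcal I_0$, $\mathcal I_1$ or $\mathcal I_2$, with probability $1/\log T$ each, and otherwise to the main sample $\mathcal M$. Put $e_{jt}=Z_t\widehat\delta_{\mathcal I_j}$. With products of vectors taken entrywise, let
$$\mathcal T_ty=y-e_{1t}D_{1t}y+e_{1t}D_{1t}(e_{2t}D_{1t}y)-\tfrac12e_{1t}e_{2t}D_{2t}y.$$
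For a contrast $h\in\mathbb R^k$, put $\bar h=(h,0)$, $\widehat x=(\widehat J_{\mathcal I_0}^{\,*})^{-1}\bar h$ and $w_t=Q_tZ_t\widehat x$. The estimator and its standard error are defined by
$$h'\widetilde\vartheta=\langle\bar h,\theta^\dagger+\widehat\delta_{\mathcal I_1}\rangle+\operatorname{av}_{\mathcal M}\widehat\xi_t,\qquad \widehat\xi_t=\langle w_t,\mathcal T_tY_t\rangle,\qquad \widehat s^{\,2}=\frac1{|\mathcal M|^2}\sum_{t\in\mathcal M}\widehat\xi_t^{\,2}.\tag{2.5}$$
The main sample contains a fraction of the periods that tends to one.

## 3 Incidental parameter problem under dependence

Sections 3.1 and 3.2 are heuristic and are not used in the proofs.

### 3.1 Why the usual corrections fail

Consider the logit model, and write $\omega_{it}=F'(\pi_{it})$ and $\Sigma_t=\operatorname{Var}(\varepsilon_t\mid\mathcal F_t)$. The contribution of period $t$ to the $1/N$ bias is proportional to
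$$\operatorname{Var}(\widehat\gamma_t)\approx 1_N'\Sigma_t1_N\Big/\Big(\sum_i\omega_{it}\Big)^2.$$
The analytical correction accounts only for the diagonal of $\Sigma_t$. Taking a random half of the individuals doubles the diagonal contribution and leaves the off-diagonal contribution unchanged. The split-panel jackknife therefore misses the same term.

One could try weights that are orthogonal to the curvature of the link at $\widehat\gamma_t$. Such weights depend on $\varepsilon_t$, so their product with $\varepsilon_t$ again has a mean that involves $\Sigma_t$.

### 3.2 How the estimator avoids the bias

At the true index, $Q_t$ approximately annihilates every smooth function of the index. It removes $G_t(v_t^0)$ whatever the time effect is, and it does so without using $Y_t$. The statistic $\widehat\xi_t$ is linear in $Y_t$, so its conditional mean does not involve $\Sigma_t$.

Errors in the estimated individual effects still produce a quadratic term of order $1/T$. The operator $\mathcal T_t$ removes this term by multiplying two independent estimates of those errors.

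### 3.3 Illustrative example

**Proposition 3.1.** *Let $F$ be standard normal or logistic, $1\le\lambda\le N$, and $s=(1+3\lambda/N)^{1/2}$. For any $(\beta,\alpha,\gamma)$, there is a distribution of binary outcomes that satisfies (2.1) and (2.3) and is also a mixture, over time effects, of cross-sectionally independent models with coefficient $s\beta$.*

*Proof.* Let $U\sim F$. There is a random variable $B$ with variance $(s^2-1)\operatorname{Var}(U)$ such that $EF(s\pi+B)=F(\pi)$ for all $\pi$. For probit, $B$ is normal. For logit, it has the bridge distribution of Wang and Louis (2003).

Draw independent copies $B_t$, and then draw the $Y_{it}$ independently with success probabilities $F(s\pi_{it}+B_t)$. Given the $B_t$, this is the independent model with coefficient $s\beta$. Unconditionally, (2.1) holds with coefficient $\beta$. For any unit vector $y$,
$$\operatorname{Var}(y'\varepsilon_t\mid\mathcal F_t)\le\tfrac14+N(\sup F')^2\operatorname{Var}(B)\le\tfrac14+\tfrac N4(s^2-1)\le\lambda.\qquad\square$$

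With unrestricted time effects, the probit and logit scales are thus undetermined at order $\lambda/N$, however large $T$ is. This example relies on special properties of the two links and on unbounded shocks. Theorem 4.2 needs neither, and it also bounds the information about the ratios.

## 4 Asymptotic Theory

### 4.1 Asymptotic distribution of the ratios

**Assumption 4.1** (Panel model). There are constants $c,C,R>0$ and $\nu\in(0,1/2]$, not depending on $N$ or $T$, such that:

(i) *Asymptotics.* $N\to\infty$ and $N^{1/2+\nu}\le T\le N^{1/\nu}$.

(ii) *Sampling.* The sequence $(X_t,Y_t)$ is absolutely regular, with coefficient at lag $m$ at most $T^Ce^{-cm}$.

(iii) *Model.* Equation (2.2) holds, and all entries of $X_{2,it}$ and $\theta^0$ are at most $C$ in absolute value.

(iv) *Smoothness.* $0\le G_t'\le C$ on $\mathbb R$. On $[-R-1,R+1]$, $G_t'\ge c$ and the derivatives of each order are bounded uniformly in $t,N,T$.

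(v) *Overlap.* For each $t$ there are an interval $I_t\subset[-R,R]$ of length $c$ and a $\sigma$-field $\mathcal C_t$ that makes $X_{2,t}$ measurable. Given $\mathcal C_t$, the $v_{it}^0$ are independent across $i$, and each has density at least $c$ on $I_t$.

(vi) *Within variation.* With $M=I_N-1_N1_N'/N$,
$$\frac1{NT}\sum_tE|M(X_{2,t}h+b)|^2\ge c|h|^2\quad\text{for all }h\in\mathbb R^k,\ b\in\mathbb R^N.$$

**Assumption 4.2** (Inference). For all $t$, $\operatorname{Var}(\varepsilon_t\mid\mathcal F_t)\ge cI_N$ and $E[|y'\varepsilon_t|^{4/\nu}\mid\mathcal F_t]\le\lambda^{2/\nu}$ for every unit vector $y$. Moreover, $\lambda\le T^{1-\nu}$.

**Remark 1** (Assumptions). Assumption 4.1 places no restriction on the dependence among the errors within a period, and it does not impose stationarity. The factor $T^C$ in (ii) allows the mixing coefficient of the whole cross section to grow with $N$.

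Condition (v) is the substantive design restriction. It holds, for example, if $X_{1,it}$ is a bounded term plus i.i.d. normal noise that is independent of this term and of $X_{2,t}$. Bounded noise with wide enough support also suffices. The other regressors can be discrete and cross-sectionally dependent, and they can include lagged outcomes. Condition (vi) is the rank condition of linear two-way regression.

The moment bound in Assumption 4.2 always holds with $\lambda=N$. If $N\le T^{1-\nu}$, that assumption therefore reduces to the lower bound on the variance.

**Theorem 4.1** (Asymptotic distribution of $\widetilde\vartheta$). *There is an absolute constant $\kappa_0>0$ with the following property. Let Assumption 4.1 hold. Choose $0<\kappa\le\kappa_0\nu$, $K=\lceil T^\kappa\rceil$ and $q=\lceil2/\kappa\rceil$.*

*(i) For any $\lambda\in[1,N]$ satisfying (2.3),*
$$\widetilde\vartheta-\vartheta^0=O_P\big(\sqrt{\lambda/(NT)}\big).$$

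*(ii) If Assumption 4.2 also holds, then for each $h\ne0$,*
$$h'(\widetilde\vartheta-\vartheta^0)/\widehat s\to_d\mathcal N(0,1),\qquad \widehat s=O_P\big(\sqrt{\lambda/(NT)}\big).$$

The conclusions hold along every sequence of distributions satisfying the assumptions with the same constants. They are therefore uniform over such distributions.

**Remark 2** (Clustering by individual). The labels $i$ and $t$ can be interchanged, in the assumptions as well as in the estimator. The theorem then covers independent individuals with strictly exogenous regressors and serial dependence of unknown form. In that form $N$ can be any large power of $T$.

### 4.2 Lower bounds

Now let the outcomes be binary, and let $F$ be a known real-analytic distribution function with positive density. The regressors are bounded and strictly exogenous, with a given distribution. Fix reference values $\beta^0$, with $\beta_1^0>0$, and bounded $\alpha^0,\gamma^0$. Evaluate $\pi_{it}$ and $\omega_{it}=F'(\pi_{it})^2/[F(\pi_{it})\{1-F(\pi_{it})\}]$ at these values.

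For fixed $0<\tau<\beta_1^0$ and $0<\rho=\rho_{NT}\le N$, let $\mathcal P(\rho,\tau)$ be the following class. Every coordinate of $(\beta,\alpha,\gamma)$ is within $\tau$ of its reference value. Given the regressors, there are independent mean-zero shocks $\eta_t\in[-1,1]$. Given also these shocks, the outcomes are independent, with success probabilities
$$F(X_{it}'\beta+\alpha_i+\gamma_t)+\eta_tu_{it},\qquad |u_{it}|\le\sqrt{\rho/N},$$
where $u_{it}$ is a function of $X_{it}$. Every member satisfies (2.1), has pairwise covariances at most $\rho/N$, and has covariance eigenvalues at most $1/4+\rho$. Suppose the regressors are independent over time and satisfy Assumption 4.1(v) and (vi) at the reference values. Then, for small $\tau$, all members satisfy Assumption 4.1(ii)–(vi).

For a direction $d\in\mathbb R^{k+1}$, define the *robust information*
$$I(d)=\inf\ \limsup_{N,T\to\infty}\frac1{NT}\sum_{i,t}E\Big[\omega_{it}\{X_{it}'d-b_i-\ell_t(\pi_{it})\}^2\Big].\tag{4.1}$$
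The infimum is over uniformly bounded arrays $b_i$ and uniformly bounded, uniformly Lipschitz functions $\ell_t$. The information in FW corresponds to constant functions $\ell_t$. Choosing $b_i=-\alpha_i^0$ and $\ell_t(\pi)=\pi-\gamma_t^0$ on the range of the index shows that
$$I(\beta^0)=0.$$

Let $g$ be a scalar function of $\beta$ that is differentiable at $\beta^0$, with gradient $\dot g$. Write $S=\sqrt{NT}\{\widehat g-g(\beta)\}$, and let $[S]_A$ be $S$ clipped to $[-A,A]$. We call $\widehat g$ *centered with variance at most $V$* if
$$\lim_{A\to\infty}\limsup_{N,T}\sup_{\mathcal P(\rho,\tau)}|E[S]_A|=0,\qquad \lim_{A\to\infty}\limsup_{N,T}\sup_{\mathcal P(\rho,\tau)}E[S]_A^2\le V<\infty.$$
This holds if $S$ is uniformly asymptotically normal with mean zero and variance at most $V$.

**Theorem 4.2** (Lower bounds). *In the setting of this subsection, let $N,T\to\infty$.*

*(i) For some $c>0$ and all large $T$,*
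$$\inf_{\widehat\vartheta}\sup_{\mathcal P(\rho,\tau)}P\Big(|\widehat\vartheta-\vartheta|\ge c\sqrt{\rho/(NT)}\Big)\ge\tfrac15.$$

*(ii) Suppose $\liminf\rho\sqrt{T/N}>0$. If $\widehat g$ is centered with variance at most $V$, then $V\,I(d)\ge(\dot g'd)^2$ for every $d$. In particular, no centered estimator exists if $\dot g'\beta^0\ne0$.*

*(iii) If $\rho\sqrt{T/N}\to\infty$ and $\dot g'\beta^0\neq0$, no estimator of $g(\beta)$ is uniformly $\sqrt{NT}$-consistent.*

Part (i) shows that the rate in Theorem 4.1 is minimax, even with a known link. The impossibility statements in (ii) and (iii) apply to every nonzero coefficient. Ratios escape them because they satisfy $\dot g'\beta^0=0$.

### 4.3 Efficiency

Define the $k\times k$ matrix $W_{NT}$ by
$$h'W_{NT}h=\min_{b,\ell}\frac1{NT}\sum_{i,t}E\Big[\omega_{it}\{X_{2,it}'h-b_i-\ell_t(\pi_{it})\}^2\Big],\tag{4.2}$$
where $b\in\mathbb R^N$ and the $\ell_t$ range over all measurable functions.

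**Theorem 4.3** (Efficiency in the logit model). *Let the conditions of Theorem 4.1(i) hold in the binary logit model, with outcomes independent across $i$ given $\mathcal F_t$. Suppose also that:*

*(a) the $X_{it}$ are bounded and independent across $i$, $|v_{it}^0|\le R-1$, and $X_{1,it}$ has a uniformly bounded density given $X_{2,it}$;*

*(b) for each $h$, the minimizers in (4.2) can be chosen uniformly bounded, with the $\ell_t$ uniformly Lipschitz, and $W_{NT}\to W$.*

*Then $W>0$ and $\sqrt{NT}(\widetilde\vartheta-\vartheta^0)\to_d\mathcal N\big(0,(\beta_1^0)^{-2}W^{-1}\big)$.*

This is the bound in Theorem 4.2(ii) for $g(\beta)=h'\vartheta$ and $d=(0,W^{-1}h)$. When $N$ and $T$ are proportional, that bound applies however small $\rho$ and $\tau$ are.

**Remark 3** (Price of robustness). Under independence and a known link, the information for the ratios is obtained by restricting the $\ell_t$ in (4.2) to affine functions with a common slope. Robustness is free when the unrestricted minimizers have this form. An example is a regressor vector equal to an individual term, plus a time term, plus i.i.d. elliptically symmetric noise.

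## 5 Concluding remarks

Under cross-sectional dependence of unknown form, the bias from the time effects cannot be removed from the levels of binary response coefficients. Under an overlap condition it can be removed from their ratios, even when the dependence is strong or $T$ is much larger than $N$.

The tuning rules here are chosen for the asymptotic analysis, and we have not studied finite-sample performance. The levels of average partial effects and designs without overlap remain to be treated.

# Appendix

## A Notation and preliminary reductions

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the norms given by the inner products of Section 2.2. Constants $c,C$ may change from line to line.

The notation $\widetilde O(u)$ denotes a quantity bounded by $K^{C_0}u$ with probability approaching one, where $C_0$ is an absolute constant. For vectors the bound is in the maximum norm, uniformly in $t$. Constants and powers of $\log T$ are absorbed by one factor of $K$. Only finitely many exponents $C_0$ occur, and none depends on $q$ or $\nu$. We choose $\kappa_0$ so small that all these powers of $K$ are $o(T^{\nu/20})$. Assumption 4.1(i) gives $N\ge T^\nu$ and $\sqrt N/T\le T^{-\nu}$.

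**Independent blocks.** We use the coupling lemma of Berbee (1979). Suppose each term of a sequence has absolute regularity coefficient at most $b$ with its predecessors. Then the sequence can be coupled to an independent one with the same marginals, each term differing with probability at most $b$.

For our blocks the total coupling error is at most $T^{C+1}e^{-c\log^2T}\to0$. We therefore treat the blocks as independent. Each block keeps its distribution. So the $\varepsilon_t$ remain martingale differences within blocks and satisfy the same conditional moment bounds.

**Local regressions.** Write $Q_t=\Pi_t-P_t$, where $\Pi_t$ is the diagonal matrix selecting individuals in active bins and $P_t$ gives the fitted values. The matrix $Q_t$ is an orthogonal projection, $Q_t1_N=0$, and $\|Z_t\|\le C$. By the definition of an active bin,
$$\text{all entries of }P_t,\ D_{1t},\ D_{2t}\text{ are }\widetilde O(1/N).\tag{A.1}$$
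These matrices therefore have operator norm $\widetilde O(1)$ for both $\|\cdot\|$ and $|\cdot|_\infty$. The regressions reproduce polynomials of degree $q$, and $K^{-q}\le T^{-2}$. Taylor's theorem gives
$$Q_tG_t(v_t)=\widetilde O(T^{-2}),\qquad D_{jt}G_t(v_t)=\Pi_tG_t^{(j)}(v_t)+\widetilde O(T^{-2}).\tag{A.2}$$
Both (A.1) and (A.2) hold surely. Expansions below are needed only for individuals in active bins.

**Subsample averages.** Condition on all earlier stages, and let $\mathcal U$ be the set of unused periods. At every stage $|\mathcal U|/T\to_P1$. Let $\mathcal I$ be a subsample drawn from $\mathcal U$, or the main sample. If $f_t$ is a function of $(X_t,Y_t)$ bounded by $B$, Hoeffding's inequality across blocks gives
$$\operatorname{av}_{\mathcal I}f_t-\operatorname{av}_{\mathcal U}Ef_t=\widetilde O(BT^{-1/2}).\tag{A.3}$$
The random denominator is handled by applying the same inequality to $f_t=1$. A union bound makes (A.3) simultaneous over polynomially many functions.

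## B Properties of the expected Jacobian

For a nonrandom $\theta$ and a set of periods $\mathcal U$, put
$$J=\operatorname{av}_{\mathcal U}E\big[Z_t^*Q_t\operatorname{diag}\{G_t'(v_t)\}Z_t\big].$$

**Lemma B.1.** *Suppose $|\theta-\theta^0|_\infty\le T^{-1/10}$ and $|\mathcal U|/T\to1$. For large $T$ and all $x\in\Theta$,*
$$\operatorname{av}_{\mathcal U}E\|Q_tZ_tx\|^2\ge c\|x\|^2,\qquad\langle x,Jx\rangle\ge c\|x\|^2,\qquad |J^{-1}x|_\infty=\widetilde O(|x|_\infty).$$

*Proof.* For $x=(h,b)\in\Theta$ we have $\|b\|\le\|MZ_tx\|+C|h|$. Assumption 4.1(vi) therefore implies
$$\operatorname{av}_{\mathcal U}E\|MZ_tx\|^2\ge c\|x\|^2.\tag{B.1}$$
Omitting $o(T)$ periods does not affect this, because each term is at most $C\|x\|^2$.

Fix $t$ and condition on $\mathcal C_t$, so that $y=Z_tx$ is fixed. The $v_{it}$ are independent, with density at least $c$ on a union of bins $I'\subset I_t$ whose length is bounded below. We can generate them by marking each individual independently with a common probability $p\ge c$, and giving the marked individuals independent uniform indices on $I'$.

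Let $n$ be the number marked. Let $\mathcal E$ be the event that $n\ge2K(q+1)$ and that the marked individuals alone make every bin in $I'$ active. Bernstein's inequality gives $P(\mathcal E)\to1$ uniformly.

On $\mathcal E$ we have $y'Q_ty\ge y'Q^{\circ}y$, where $Q^\circ$ gives the residuals from the same regressions on the marked individuals only. Condition on the marked set and on its unordered indices, which together determine $\mathcal E$. The indices are then allocated by a uniform random permutation. Since $Q^\circ$ annihilates constants, the conditional mean of $y'Q^\circ y$ is
$$\frac{\operatorname{tr}Q^\circ}{2n(n-1)}\sum_{i,j\text{ marked}}(y_i-y_j)^2.$$
On $\mathcal E$, $\operatorname{tr}Q^\circ\ge n/2$. Taking expectations gives
$$E[y'Q_ty\mid\mathcal C_t]\ge\tfrac12p^2|My|^2-o(1)|y|^2.$$
Together with (B.1), this proves the first claim.

Within a bin, $G_t'(v_{it})$ differs by $O(1/K)$ from a constant that is at least $c$. Multiplication by bin constants commutes with $Q_t$. This proves the second claim, and hence $\|J^{-1}\|\le C$.

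Finally, let $Jx=z$, so that $\|x\|\le C|z|_\infty$. By (A.1), the equation for the $i$th individual coordinate reads
$$x_i\operatorname{av}_{\mathcal U}E[(\Pi_t)_{ii}G_t'(v_{it})]=z_i+\widetilde O(\|x\|).$$
The coefficient of $x_i$ is at least $c\{p-P(\mathcal E^c)\}$, which is bounded below. The third claim follows. $\square$

## C Asymptotic expansions and proof of Theorem 4.1

**Lemma C.1** (Starting value). *The estimator in Step 1 satisfies $\theta-\theta^0=\widetilde O(T^{-1/8})$.*

*Proof.* Let $\overline M_i$ be the expectation of the summand of $M_i$, averaged over the retained periods. Splitting the sum by position within a block leaves independent summands, indexed by half-spaces of fixed dimension. The Vapnik–Chervonenkis inequality and a union bound give
$$u:=\max_i\sup_{\vartheta,d}|M_i-\overline M_i|=\widetilde O(T^{-1/2}).$$

Put $d_i^0=a_i^0-a_1^0$ and $\Delta_{it}=(X_{2,it}-X_{2,1t})'(\vartheta-\vartheta^0)+d-d_i^0$. By monotonicity, the loss $\mathcal L_i(\vartheta,d)=\overline M_i(\vartheta^0,d_i^0)-\overline M_i(\vartheta,d)$ equals
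$$\operatorname{av}E\Big[|G_t(v_{it}^0)-G_t(v_{1t}^0)|\,\big|1\{v_{it}^0-v_{1t}^0+\Delta_{it}>0\}-1\{v_{it}^0>v_{1t}^0\}\big|\Big].$$
The indicators differ only if $v_{it}^0-v_{1t}^0$ lies between $0$ and $-\Delta_{it}$. The Lipschitz bound on $G_t$ then gives the upper bound in
$$c\operatorname{av}E\Delta_{it}^2\le\mathcal L_i(\vartheta,d)\le C\operatorname{av}E|\Delta_{it}|.$$
For the lower bound, note that $\Delta_{it}$ is bounded. By overlap, with conditional probability at least $c|\Delta_{it}|$, both indices lie in $I_t$, the indicators differ, and the indices are at least $c|\Delta_{it}|$ apart.

At the maximizer, $N^{-1}\sum_i\mathcal L_i\le2u$. For any vector $y$, $N^{-1}\sum_i(y_i-y_1)^2\ge\|My\|^2$. So (B.1) gives $|\vartheta-\vartheta^0|\le Cu^{1/2}$.

Each $d_i$ maximizes $M_i(\vartheta,\cdot)$. Hence $\mathcal L_i(\vartheta,d_i)\le\mathcal L_i(\vartheta,d_i^0)+2u\le Cu^{1/2}$, and $\max_i|d_i-d_i^0|\le Cu^{1/4}$. $\square$

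**Lemma C.2** (Updates). *Let $\theta$ be determined by earlier stages, with $\delta=\theta^0-\theta=\widetilde O(T^{-1/8})$. For a new subsample $\mathcal I$,*
$$\widehat\delta_{\mathcal I}=\delta+\zeta_{\mathcal I}+\widetilde O(|\delta|_\infty^2+T^{-1}),\qquad\zeta_{\mathcal I}=J^{-1}\operatorname{av}_{\mathcal I}Z_t^*Q_t\varepsilon_t=\widetilde O(T^{-1/2}).$$
*Conditionally on the assignment of blocks and on the data outside $\mathcal I$, for any fixed $y$,*
$$E\langle y,\zeta_{\mathcal I}\rangle^2\le C\|y\|^2\lambda/(N|\mathcal I|).\tag{C.1}$$

*Proof.* Let $J_{\mathcal I}=\operatorname{av}_{\mathcal I}Z_t^*Q_t\operatorname{diag}\{G_t'(v_t)\}Z_t$. By (A.1), each summand of $J_{\mathcal I}$ and $\widehat J_{\mathcal I}$ has entries $\widetilde O(1)$ on the diagonal and in the first $k$ columns, and $\widetilde O(1/N)$ elsewhere. By (A.2),
$$E[D_{1t}Y_t\mid X_t]=\Pi_tG_t'(v_t)+\widetilde O(|\delta|_\infty+T^{-2}).$$
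Applying (A.3) to each entry gives, in both operator norms,
$$J_{\mathcal I}-J=\widetilde O(T^{-1/2}),\qquad\widehat J_{\mathcal I}-J=\widetilde O(T^{-1/2}+|\delta|_\infty).\tag{C.2}$$
By Lemma B.1, $\widehat J_{\mathcal I}^{-1}-J^{-1}$ satisfies the second bound as well.

A Taylor expansion of $G_t(v_t+Z_t\delta)$ and (A.2) give
$$\operatorname{av}_{\mathcal I}Z_t^*Q_tY_t=J_{\mathcal I}\delta+\operatorname{av}_{\mathcal I}Z_t^*Q_t\varepsilon_t+\widetilde O(|\delta|_\infty^2+T^{-2}).$$
The middle term is $\widetilde O(T^{-1/2})$ by (A.3). Multiplying by $\widehat J_{\mathcal I}^{-1}$ proves the expansion.

For (C.1) we can take $y\in\Theta$. Then $\langle y,\zeta_{\mathcal I}\rangle$ is the average of the martingale differences $\langle Q_tZ_t(J^*)^{-1}y,\varepsilon_t\rangle$. By (2.3), each has variance at most $C\|y\|^2\lambda/N$. $\square$

**Proof of Theorem 4.1.** By the two lemmas, the successive errors in Steps 1 and 2 are $\widetilde O(T^{-1/8})$, $\widetilde O(T^{-1/4})$ and $\widetilde O(T^{-1/2})$. From now on let $\delta=\theta^0-\theta^\dagger$, $e_t=Z_t\delta$ and $\zeta_j=\zeta_{\mathcal I_j}$. The four sets in Step 3 are drawn from the same $\mathcal U$, so they share the same $J$, and (C.2) holds for each. We have
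$$e_t,\ e_{1t},\ e_{2t}=\widetilde O(T^{-1/2}),\qquad e_{jt}-e_t=Z_t\zeta_j+\widetilde O(T^{-1}).\tag{C.3}$$
For $|h|=1$, with probability approaching one, $c\le\|\widehat x\|\le C$ and $\|w_t\|\le C$.

*The conditional mean.* Drop the subscript $t$ and evaluate $G$ and its derivatives at $v$. Then
$$G(v^0)=G+G'e+\tfrac12G''e^2+\widetilde O(T^{-3/2}).$$
By (A.1) and (A.2),
$$D_1G(v^0)=G'+D_1(G'e)+\widetilde O(T^{-1}),\qquad D_2G(v^0)=G''+\widetilde O(T^{-1/2}).$$
Substitute these into the definition of $\mathcal T$, and use $e^2-e_1e_2=-e(e_1-e)-e_1(e_2-e)$ and (C.3). This gives
$$\mathcal TG(v^0)=G+G'(e-e_1)-\tfrac12G''\{eZ\zeta_1+e_1Z\zeta_2\}+e_1D_1(G'Z\zeta_2)+\widetilde O(T^{-3/2}).\tag{C.4}$$

Take the inner product with $w_t$ and average over $\mathcal M$. The first term is $\widetilde O(T^{-2})$ by (A.2). The second equals
$$\langle\widehat x,J_{\mathcal M}(\delta-\widehat\delta_{\mathcal I_1})\rangle=\langle\bar h,\delta-\widehat\delta_{\mathcal I_1}\rangle-\langle(J_{\mathcal M}-\widehat J_{\mathcal I_0})^*\widehat x,\zeta_1\rangle+\widetilde O(T^{-3/2}).$$
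Collecting the terms that are linear in $\zeta_1$ or $\zeta_2$, we obtain
$$\operatorname{av}_{\mathcal M}\langle w_t,\mathcal T_tG_t(v_t^0)\rangle=\langle\bar h,\delta-\widehat\delta_{\mathcal I_1}\rangle+\langle y_1,\zeta_1\rangle+\langle y_2,\zeta_2\rangle+\widetilde O(T^{-3/2}).$$
Here $\|y_j\|=\widetilde O(T^{-1/2})$, and $y_j$ does not use the data in $\mathcal I_j$. By (C.1), both $\langle y_j,\zeta_j\rangle$ are $\widetilde O\big(T^{-1/2}\sqrt{\lambda/(NT)}\big)$.

*The errors.* Condition on the assignment and on the data outside $\mathcal M$. Then $w_t$ and $\mathcal T_t$ are functions of $X_t$, and $\|\mathcal T_t-I_N\|=\widetilde O(T^{-1/2})$. By (2.3), the average of the martingale differences $\langle w_t,(\mathcal T_t-I_N)\varepsilon_t\rangle$ is also $\widetilde O\big(T^{-1/2}\sqrt{\lambda/(NT)}\big)$. With $\xi_t=\langle w_t,\varepsilon_t\rangle$, we conclude that
$$h'(\widetilde\vartheta-\vartheta^0)=\operatorname{av}_{\mathcal M}\xi_t+(NT)^{-1/2}\,\widetilde O\big(\sqrt{\lambda/T}+T^{-\nu}\big).\tag{C.5}$$
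Since $E\xi_t^2\le C\lambda/N$, part (i) follows.

*Normality.* Keep the same conditioning and let $s^2=\sum_{t\in\mathcal M}E\xi_t^2$. Assumption 4.2 and Lemma B.1, applied with $\mathcal U=\mathcal M$, give $cT/N\le s^2\le C\lambda T/N$. The remainder in (C.5) is $o_P((NT)^{-1/2})$, so it is negligible relative to $s/|\mathcal M|$.

The block sums of the $\xi_t$ are independent. Their Lyapunov ratio of order $4/\nu$ is at most
$$CTL^{4/\nu}(\lambda/T)^{2/\nu}\le CL^{4/\nu}/T\to0.$$
Hence $s^{-1}\sum_{\mathcal M}\xi_t\to_d\mathcal N(0,1)$. The same moment bound, applied to the block sums of $\xi_t^2$, gives $s^{-2}\sum_{\mathcal M}\xi_t^2\to_P1$.

*The standard error.* By (C.3) and (C.4),
$$\widehat\xi_t-\xi_t=\langle w_t,(\mathcal T_t-I_N)\varepsilon_t\rangle-\langle w_t,G_t'Z_t\zeta_1\rangle+\widetilde O(T^{-1}).$$
Using (2.3) for the first term and (C.1) for the second,
$$\operatorname{av}_{\mathcal M}(\widehat\xi_t-\xi_t)^2=\widetilde O\{\lambda/(NT)+T^{-2}\}=o_P(1/N).$$
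Thus $|\mathcal M|\widehat s/s\to_P1$, which proves part (ii). $\square$

## D Proof of Theorem 4.2

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and $H$ bounds the total variation distance.

The next lemma arranges vectors of success probabilities around a closed loop. Pairing neighbors in one way gives the model with coefficient $\beta^0$. Pairing them in the other way gives, up to a small shift, the model with a different coefficient.

**Lemma D.1.** *Fix $d$ and $\epsilon>0$. There is $c>0$ with the following property. If $\Delta\to0$ and $0<\Delta\le c\rho/N$, then for large $N,T$ there are mixtures $P_0$ and $P_1$ of members of $\mathcal P(\rho,\tau)$, with coefficients $\beta^0$ and $\beta^0+\Delta d$ respectively, such that*
$$H^2(P_0,P_1)\le\tfrac14NT\Delta^2\{I(d)+\epsilon\}.$$

*Proof.* Choose $b_i$ and $\ell_t$ that attain (4.1) within $\epsilon/2$. Fix a small $\sigma\in(0,\tau/2)$. Put $z(s)=\sigma\sin(2\pi s)$, where $\pi$ is the usual constant in this formula only. Let $\bar f(\pi)=\int_0^1F'(\pi+z(s))\,ds$, and let $\mathcal K$ be a compact interval containing all the $\pi_{it}$.

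*Approximating a change of link.* The functions $\pi\mapsto\int_0^1\chi(s)F'(\pi+z(s))\,ds$, with $\chi$ continuous, are dense in $C(\mathcal K)$. To see this, let a finite signed measure $\mu$ on $\mathcal K$ annihilate them. Then $\int F'(\pi+z)\,d\mu(\pi)=0$ for $|z|\le\sigma$, and by analyticity for all real $z$. The Fourier transform of $F'$ is nonzero near the origin, so the transform of $\mu$ vanishes there. That transform is entire, so $\mu=0$.

The functions $\ell_t\bar f$ form a relatively compact subset of $C(\mathcal K)$. We can therefore choose $\chi_t$ from a fixed finite set so that
$$\sup_{\pi\in\mathcal K}\Big|\int_0^1\chi_t(s)F'(\pi+z(s))\,ds-\ell_t(\pi)\bar f(\pi)\Big|\le\sigma.\tag{D.1}$$

*The loop.* Let $m$ be an odd integer of order $\Delta^{-1/2}$, and put $s_j=(j+\frac12)/m$ for $j=0,\dots,m-1$. For a given period $t$, define $N$-vectors $A_j$ and $B_j$ with entries
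$$A_{ji}=F\big(\pi_{it}+z(j/m)\big),\qquad B_{ji}=F\big(\pi_{it}+z(s_j)+\Delta\{X_{it}'d-b_i-\chi_t(s_j)\}\big),$$
and put $A_m=A_0$. The vector $A_j$ is the mean under $(\beta^0,\alpha^0)$ with time effect $\gamma_t^0+z(j/m)$. The vector $B_j$ is the mean under $(\beta^0+\Delta d,\alpha^0-\Delta b)$ with time effect $\gamma_t^0+z(s_j)-\Delta\chi_t(s_j)$.

Since $m$ is odd and $z(s)=z(\frac12-s)$, the numbers $z(s_j)$ are a permutation of the numbers $z(j/m)$. A Taylor expansion and (D.1) show that $r=m^{-1}\sum_{j<m}(B_j-A_j)$ has entries
$$r_i=\Delta\big[\bar f(\pi_{it})\{X_{it}'d-b_i-\ell_t(\pi_{it})\}+O(\sigma)+o(1)\big].\tag{D.2}$$

Set $u_0=0$ and
$$u_{j+1}=u_j+A_j+A_{j+1}-2(B_j-r).$$
The increments sum to zero, so $u_m=u_0$. Each increment is $O(m^{-2}+\Delta)$, because $s_j$ is the midpoint of $j/m$ and $(j+1)/m$. Hence $|u_j|_\infty\le C\sqrt\Delta$, where $C$ depends on the finite set of functions $\chi_t$.

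*The two mixtures.* Independently in each period, draw $j$ uniformly and toss a fair coin. The draw of $j$ selects the time effect, and the coin is the common shock.

- Under $P_0$, the vector of success probabilities is $A_j+u_j$ or $A_j-u_j$. Its mean given $j$ is $A_j$.
- Under $P_1$, it is $A_j+u_j+r$ or $A_{j+1}-u_{j+1}+r$. By the recursion, its mean given $j$ is $B_j$.

In both cases the coin moves each probability by at most $C\sqrt\Delta$. This is at most $\sqrt{\rho/N}$ if $c$ is small. Since $\Delta\to0$, all probabilities lie in $(0,1)$ for large $N,T$. So both distributions are mixtures of members of $\mathcal P(\rho,\tau)$.

Under $P_0$ the probability vector is uniform over the $2m$ vectors $A_j\pm u_j$. Under $P_1$ it is uniform over the same vectors shifted by $r$. The squared Hellinger distance between Bernoulli distributions with probabilities $p$ and $p+r_i$ is $\{1+o(1)\}r_i^2/\{4p(1-p)\}$. Here $p=F(\pi_{it})+O(\sigma)+o(1)$, and $\bar f=F'+O(\sigma)$. Convexity, subadditivity and (D.2) give
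$$H^2(P_0,P_1)\le\tfrac14NT\Delta^2\{I(d)+\epsilon/2+C'\sigma+o(1)\},$$
where $C'$ does not depend on $\sigma$ or the $\chi_t$. Choose $\sigma$ with $C'\sigma<\epsilon/2$. $\square$

**Part (i).** Change the first coordinate of $\beta_2^0$ by $2c\beta_1^0\sqrt{\rho/(NT)}$. Let $F_t^0$ and $F_t^1$ be the mean vectors before and after the change. In period $t$, use the success probabilities $F_t^0\pm\sqrt T(F_t^1-F_t^0)$.

If the plus sign has probability $1/2$, the mean is $F_t^0$. If it has probability $(1+T^{-1/2})/2$, the mean is $F_t^1$. For small $c$, both models belong to $\mathcal P(\rho,\tau)$. They differ only in the distribution of the $T$ signs, so $H^2\le1/3$ for large $T$. Any estimator therefore errs by at least half the distance between the two ratios with probability at least $(1-3^{-1/2})/2>1/5$ under one of them.

**Part (ii).** Apply Lemma D.1 with $\Delta=\mu/\sqrt{NT}$, which is admissible for all small $\mu>0$. Let $\varphi=[\sqrt{NT}\{\widehat g-g(\beta^0)\}]_A$. By the Cauchy–Schwarz inequality,
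$$|E_1\varphi-E_0\varphi|\le H(P_0,P_1)\big\{(E_0\varphi^2)^{1/2}+(E_1\varphi^2)^{1/2}\big\}.$$

Under $P_0$, $\varphi=[S]_A$. Under $P_1$, $\varphi=[S+\mu']_A$ with $\mu'\to\mu\dot g'd$. The latter differs from $[S]_A+\mu'$ by at most $|\mu'|1\{|S|>A-|\mu'|\}$, and its absolute value is at most $|[S]_A|+|\mu'|$. Letting $N,T\to\infty$ and then $A\to\infty$ gives
$$\mu|\dot g'd|\le\tfrac12\mu\sqrt{I(d)+\epsilon}\,\big(2\sqrt V+\mu|\dot g'd|\big).$$
Divide by $\mu$, let $\mu\to0$, and then let $\epsilon\to0$. The last assertion follows from $I(\beta^0)=0$.

**Part (iii).** Now every fixed $\mu$ is admissible for every $\epsilon$. With $d=\beta^0$, we have $H^2\le\mu^2\epsilon/4$, while the two values of $\sqrt{NT}g(\beta)$ differ by $\mu|\dot g'\beta^0|+o(1)$. Take $\mu$ large and then $\epsilon$ small. For every $A$, this gives $\liminf\sup_{\mathcal P(\rho,\tau)}P(|S|>A)\ge1/2$. $\square$

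## E Proof of Theorem 4.3

Assumption 4.2 holds with bounded $\lambda$. In the logit model, $G_t'(v_{it}^0)=\beta_1^0\omega_{it}$ and $\operatorname{Var}(\varepsilon_t\mid\mathcal F_t)=\operatorname{diag}(\omega_t)$. Write $\langle y,z\rangle_\omega=\langle y,\omega_tz\rangle$ and $\overline E=T^{-1}\sum_tE$, holding $\theta^\dagger$ fixed. Define the self-adjoint operator $\mathcal A$ on $\Theta$ by $\langle x,\mathcal Ax\rangle=\overline E\|Q_tZ_tx\|_\omega^2$.

The weights $\omega_{it}$ vary by $o(1)$ within bins, so $\widehat J_{\mathcal I_0}=\beta_1^0\mathcal A+o_P(1)$. The variance of the leading term in (C.5), multiplied by $NT$, is therefore
$$(\beta_1^0)^{-2}\langle\bar h,\mathcal A^{-1}\bar h\rangle+o_P(1)=(\beta_1^0)^{-2}h'W_K^{-1}h+o_P(1),$$
where $h'W_Kh=\min_b\overline E\|Q_t(X_{2,t}h-b)\|_\omega^2$. Lemma B.1 gives $W_K\ge cI_k$. It remains to show that $W_K-W_{NT}\to0$.

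Fix $h$. Let $r_{it}=X_{2,it}'h-b_i-\ell_t(\pi_{it})$ be the bounded residual in (4.2). Since $\ell_t$ is Lipschitz, $\|Q_t\ell_t(\pi_t)\|=o(1)$. Using this $b$ in the definition of $W_K$ gives $h'W_Kh\le h'W_{NT}h+o(1)$.

For the reverse inequality, let $x\in\Theta$ attain $h'W_Kh$. Then $\|x\|\le C$, and
$$\|Q_tZ_tx\|_\omega^2\ge2\langle r_t,Z_tx\rangle_\omega-\|r_t\|_\omega^2-2\langle r_t,(I_N-\Pi_t)Z_tx\rangle_\omega-2\langle P_t(\omega_tr_t),Z_tx\rangle.$$
By the normal equations of (4.2), the first two terms together have average expectation $h'W_{NT}h$. We show that the other two are negligible.

Fix $\epsilon>0$. Bins whose expected share of individuals is below $\epsilon/K$ contain a total expected share of at most $\epsilon$. In any other bin, the bounded density implies that the expected Gram matrix is at least $c_\epsilon(N/K)I_{q+1}$. Such a bin is active with probability approaching one. The expected share of individuals outside active bins therefore tends to zero, and so does the third term, by the Cauchy–Schwarz inequality.

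For each bin, consider $N^{-1}\sum_{i\text{ in the bin}}\omega_{it}r_{it}\psi_{it}$. If bins and powers are formed from the true index, its mean is zero by the normal equations. Using $\theta^\dagger$ changes the mean by $\widetilde O(T^{-1/2})$, since the density is bounded. Its standard deviation is $O(N^{-1/2})$ by independence across $i$. The Gram bound for active bins then gives
$$E\|P_t(\omega_tr_t)\|=\widetilde O(T^{-1/2}+N^{-1/2})=o(1).$$
Thus $W_K\to W$. The conclusion follows from (C.5), the central limit theorem in Appendix C, and the Cramér–Wold device. $\square$
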